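\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}
\usepackage{times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Joint Actuator-sensor Design for Conservative Linear Systems:\\ An Exact Separation Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

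\begin{abstract}
We study how to choose an actuator and a sensor of prescribed Euclidean norms so as to minimize the steady-state linear-quadratic-Gaussian (LQG) cost. We treat this non-convex problem for conservative systems: the system matrix is skew-symmetric with simple eigenvalues, and the state cost is the energy. For one actuator and one sensor, we prove that the design separates exactly, at all gains. Once the actuator is optimized, the cost is the value of a convex program, plus the Kalman filtering error, minus an explicit constant. For isotropic process noise, this yields all optimal pairs. In that case we also identify the equilibria of the gradient flow with the spectral factors of one polynomial and, for generic frequencies, count the local minima. Finally, again for isotropic noise, we let the gains be spread over any number of channels. If both root-mean-square modal gains are at most $1/63$ of the smallest frequency gap, then one actuator and one sensor strictly outperform every design of higher rank. If both are at least three times the largest frequency, then the isotropic design is optimal.
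\end{abstract}

\section{Introduction}
The separation principle splits the synthesis of an LQG controller into a regulator problem and a filtering problem. It says nothing about how to choose the hardware on which the controller runs. Chen~\cite{chen2018} formulated that question for the system
\begin{equation}\label{eq:sys}
\left\{
\begin{array}{l}
dx_t = Ax_t\,dt + bu(t)\,dt + dw_t,\\
dy_t = c^\top x_t\,dt + d\nu_t.
\end{array}
\right.
\end{equation}
Let $\Phi(b,c)$ be the least long-run average of $\mathbb{E}(|x|^2+|u|^2)$ that output feedback can achieve. The task is to minimize $\Phi$ subject to $|b|^2=\epsilon$ and $|c|^2=\delta$. The cost is non-convex and couples $b$ with $c$. Three questions arise. Can the global optimum be found when the gains $\epsilon,\delta$ are not small? Can the actuator and the sensor ever be designed separately? Should the available gain go into one channel or into many?

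We take up these questions for {\em conservative} systems, $A^\top=-A$. Undamped flexible structures, lossless circuits and modal truncations of wave equations have this form in energy coordinates. For the normalization of~\cite{chen2018}, in which $w_t$ is a standard Wiener process, we prove that whenever $A$ has simple eigenvalues,
\begin{equation}\label{eq:headline}
\min_{|b|^2=\epsilon,\ |c|^2=\delta}\Phi(b,c)=f(\epsilon)+f(\delta)-f(\infty)
\end{equation}
for all $\epsilon,\delta>0$. Here $f(\epsilon)$ is the best cost of one actuator under state feedback, $f(\delta)$ is the best filtering error of one sensor, and both are values of a convex program. All that remains of the coupling is one angle between $b$ and $c$ in each mode. These angles are given by a spectral factorization.

{\em Literature review.} The closest work is~\cite{chen2018}. It derives a double bracket gradient flow for $\Phi$, and sketches a proof that the flow has a unique stable equilibrium when $A$ is symmetric negative definite and the gains are small. It leaves non-symmetric matrices and multiple channels open. Belabbas~\cite{belabbas} had solved the sensor problem alone, for Hurwitz $A$, generic weights and small gain. Both papers expand around the open-loop cost, which is infinite for a conservative system. Gradient methods for general LQG co-design are developed in~\cite{ramadan}. The absence of spurious local minima proved in~\cite{zheng} concerns the controller, with $b$ and $c$ fixed.

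Actuator design for worst-case control energy is studied in~\cite{chenbelabbas} and, across ranks and horizons, by Tr\'elat and Zuazua~\cite{trelat}. For skew-symmetric $A$, the latter show that a low-rank actuator can match the isotropic one at special horizons, but cannot improve on it. In the joint problem, we find that rank one can be strictly better. Explicit controllers for undamped and lossless systems appear in~\cite{hiramoto,pates}, where actuators and sensors are collocated by assumption.

Several of our tools are classical. The matrix $L(p)$ below is the Lax matrix of the Calogero--Moser system~\cite{moser}, and its description by a rank-one commutator is from~\cite{kks}. Its off-diagonal part is the matrix of the Hilbert inequality of Montgomery and Vaughan~\cite{mv}. The role of the stable spectral factor is familiar from cheap control~\cite{ks}. To our knowledge, the theorems below are new.

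{\em Outline of contribution and organization of the paper.} Section~II states the problem. Section~III proves the separation principle for any positive definite noise covariance (Theorem~\ref{thm:sep}) and deduces~\eqref{eq:headline}. The two sections after it assume isotropic noise. Section~IV finds all equilibria of the gradient flow and, for generic frequencies, their indices (Theorem~\ref{thm:index}). Section~V solves the problem with a free number of channels in a low-gain range and in a high-gain range, with constants independent of the dimension (Theorem~\ref{thm:multi}).

\section{Preliminaries and problem formulation}

\subsection{Preliminaries about LQG control}
In~\eqref{eq:sys}, $x_t\in\R^n$, and $w_t$, $\nu_t$ are independent Wiener processes with incremental covariances $W>0$ and $I$. The noise is {\em isotropic} if $W=I$. Until Section~V, $b$ and $c$ are vectors. We call $b$ {\em admissible} if $(A,b)$ is stabilizable, and $c$ admissible if $(A,c^\top)$ is detectable. The algebraic Riccati equations are
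\begin{equation}\label{eq:are}
\left\{
\begin{array}{l}
A^\top K+KA-Kbb^\top K+I=0,\\
A\Sigma+\Sigma A^\top-\Sigma cc^\top\Sigma+W=0.
\end{array}
\right.
\end{equation}
The following facts are standard~\cite{ks}, also for matrices $b,c$.

\begin{lemma}\label{lem:lqg}
The first equation in~\eqref{eq:are} has a positive definite solution $K(b)$ if and only if $b$ is admissible. This solution is unique and smooth in $b$. The same holds for $\Sigma(c)$. For an admissible pair,
\begin{equation}\label{eq:cost}
\Phi(b,c)=\tr\Sigma+\tr(K\Sigma cc^\top\Sigma).
\end{equation}
\end{lemma}

The cost under state feedback is $\tr(WK)$, and the mean-square error of the Kalman filter is $\tr\Sigma$. For $W=I$,~\eqref{eq:cost} is the cost function of~\cite{chen2018}.

\subsection{Problem formulation: conservative systems}
Throughout the paper, $n\ge2$ and {\em $A$ is skew-symmetric with simple eigenvalues} $i\omega_j$, where $\omega_1<\dots<\omega_n$. For one actuator, simplicity is no restriction: without it, no vector $b$ is admissible.
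\vspace{5pt}

\noindent{\bf Joint design problem.} Given $\epsilon,\delta>0$, minimize $\Phi(b,c)$ over admissible pairs with $|b|^2=\epsilon$ and $|c|^2=\delta$.
\vspace{5pt}

Put $j':=n+1-j$, so that $\omega_{j'}=-\omega_j$, and put $\omega_{jk}:=\omega_j-\omega_k$. Choose an orthonormal eigenbasis $v_1,\dots,v_n$ of $\C^n$ with $v_{j'}=\bar v_j$. From now on, all entries and complex conjugates refer to these {\em modal coordinates}. Thus $A=i\diag(\omega_1,\dots,\omega_n)$, and transposition in~\eqref{eq:are} becomes the conjugate transpose $\dagger$. Vectors and matrices that are real in the original coordinates are exactly those with $x_{j'}=\bar x_j$ and $X_{j'k'}=\bar X_{jk}$. We call them {\em self-conjugate}.

We write $\circ$ for the entrywise product, $\one$ for the vector of ones, and $D_x:=\diag(x)$. Let $\T$ be the group of self-conjugate vectors whose entries have modulus one. The matrices $D_\beta$, $\beta\in\T$, are the orthogonal maps commuting with $A$. They rotate each modal plane.

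\section{A separation principle for the design}

\subsection{The main result}
The solution has two ingredients. The first is a convex program. Define Hermitian matrices $H$ and $L(p)$, $p\in\R^n$, by
$$
H_{jj}:=0,\quad H_{jk}:=\frac{i}{\omega_{jk}}\ \ (j\ne k),\quad L(p):=D_p+H,
$$
and let
\begin{equation}\label{eq:f}
f(\epsilon):=\min\Big\{\sum_jW_{jj}p_j : L(p)>0,\ \tr L(p)^{-2}\le\epsilon\Big\}.
\end{equation}
Lemma~\ref{lem:convex} shows that there is a unique minimizer $p^\epsilon$. We put $\ell^\epsilon:=L(p^\epsilon)^{-1}\one$.

The second ingredient does not depend on the gains. Let $\chi(s):=\det(sI-A)$ and
$$
\rho(s):=\sum_j\frac{W_{jj}}{s-i\omega_j},\qquad \Pi(s):=\chi(s)\chi(-s)\rho'(s).
$$
The function $\rho(s)=\tr(W(sI-A)^{-1})$ is real and odd. So $\Pi$ is a real even polynomial of degree $2n-2$, and
$$
\Pi(i\omega)=\sum_jW_{jj}\prod_{k\ne j}(\omega-\omega_k)^2>0\qquad(\omega\in\R).
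$$
It has the same zeros as $\rho'$. Let $\sigma_1,\dots,\sigma_{n-1}$ be those in the open right half-plane, listed with multiplicity, and define
\begin{gather*}
\Gamma:=\sum_k\rho(\sigma_k),\qquad E_*(s):=\sqrt{\tr W}\prod_k(s+\sigma_k),\\
z^*_j:=E_*(i\omega_j)/\chi'(i\omega_j).
\end{gather*}

\begin{theorem}\label{thm:sep}
Let $A$ be skew-symmetric with simple eigenvalues, and let $W>0$. For every $\epsilon>0$ and every admissible sensor vector $c$,
\begin{equation}\label{eq:sep}
\min_{|b|^2=\epsilon}\Phi(b,c)=f(\epsilon)+\tr\Sigma(c)-\Gamma.
\end{equation}
The minimum is attained exactly at $\pm b$, where
\begin{equation}\label{eq:bopt}
b_j=\ell^\epsilon_j\,(\Sigma(c)c)_j/z^*_j .
\end{equation}
Moreover, $f(\epsilon)>\Gamma$, and $f(\epsilon)\to\Gamma$ as $\epsilon\to\infty$.
\end{theorem}

\begin{corollary}\label{cor:joint}
If $W=I$, then for all $\epsilon,\delta>0$ the value of the joint design problem is $f(\epsilon)+f(\delta)-\Gamma$. The optimal pairs are exactly
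\begin{equation}\label{eq:pairs}
b=\beta\circ\ell^\epsilon,\qquad c=\pm\,\beta\circ z^*\circ\overline{\ell^\delta},\qquad \beta\in\T.
\end{equation}
\end{corollary}

\begin{remark}
Suppose that $c$ must be taken from some set of admissible sensors, such as a list of available locations. By~\eqref{eq:sep}, the jointly optimal sensors are precisely those with the smallest Kalman error, whatever the actuator gain. The additive form of~\eqref{eq:sep} is not a general feature of LQG control: for a scalar system with $W=1$ and $A\neq0$, the cost is $K+\Sigma+2AK\Sigma$.
\end{remark}

\begin{remark}
The constraints of~\eqref{eq:f} can be written as
$\left[\begin{smallmatrix}L(p)&I\\ I&R\end{smallmatrix}\right]\ge0$ and $\tr R^2\le\epsilon$.
So~\eqref{eq:pairs} is computed from two semidefinite programs and the roots of one polynomial. For a mechanical structure, $\beta$ can be chosen to turn $b$ onto the velocity axis of each mode, which makes the actuator a pure force.
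\end{remark}

The rest of the section contains the proofs.

\subsection{Coordinates on the solution space}
An entrywise computation gives
\begin{equation}\label{eq:comm}
L(p)A-AL(p)=\one\one^\dagger-I .
\end{equation}
Let $P_\epsilon$ be the set of $p\in\R^n$ with $p_{j'}=p_j$, $L(p)>0$ and $\tr L(p)^{-2}=\epsilon$. It is a manifold, because
\begin{equation}\label{eq:grad}
\partial\tr L(p)^{-2}/\partial p_j=-2\,(L(p)^{-3})_{jj}<0.
\end{equation}

\begin{lemma}\label{lem:coord}
The map $(p,\beta)\mapsto b=\beta\circ L(p)^{-1}\one$ is a diffeomorphism from $P_\epsilon\times\T$ onto the set of admissible $b$ with $|b|^2=\epsilon$. Moreover, $K(b)=D_\beta L(p)D_\beta^\dagger$ and $K(b)b=\beta$.
\end{lemma}

\begin{proof}
With $\beta:=Kb$, the first Riccati equation reads
\begin{equation}\label{eq:areK}
I+KA-AK=\beta\beta^\dagger .
\end{equation}
Its diagonal entries say that $|\beta_j|=1$. The other entries say that $K_{jk}=\beta_jH_{jk}\bar\beta_k$. Hence $K=D_\beta L(p)D_\beta^\dagger$ with $p_j:=K_{jj}$. Multiplying~\eqref{eq:areK} by $K^{-2}$ and taking traces gives $|b|^2=\tr K^{-2}$. So $(p,\beta)\in P_\epsilon\times\T$, and $b=K^{-1}\beta$ has the stated form.

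Conversely, let $(p,\beta)\in P_\epsilon\times\T$. The matrix $K:=D_\beta L(p)D_\beta^\dagger$ is self-conjugate and positive definite, and it satisfies~\eqref{eq:areK} by~\eqref{eq:comm}. By Lemma~\ref{lem:lqg}, $b:=K^{-1}\beta$ is admissible and $K=K(b)$. The two constructions are smooth and mutually inverse.
\end{proof}

\begin{lemma}\label{lem:convex}
Problem~\eqref{eq:f} has a unique minimizer $p^\epsilon$, and $p^\epsilon\in P_\epsilon$. For some $\kappa>0$, $p^\epsilon$ minimizes
\begin{equation}\label{eq:lagr}
\sum_jW_{jj}p_j+\tfrac12\kappa^3\tr L(p)^{-2}
\end{equation}
over $\{p:L(p)>0\}$. It is the only critical point of $\sum_jW_{jj}p_j$ on $P_\epsilon$, and the Hessian there is positive definite.
\end{lemma}

\begin{proof}
The second derivative of $\tr L^{-2}$ along a real diagonal matrix $D\ne0$ is
$$
4\tr(L^{-1}DL^{-3}D)+2\tr(L^{-2}DL^{-2}D)>0.
$$
The feasible set is therefore convex. It is nonempty and, since $L(p)\ge\epsilon^{-1/2}I$ on it, it is a closed subset of the positive orthant. So a minimizer exists. The objective is linear and nonzero, so the trace constraint is active at every minimizer. Strict convexity then gives uniqueness. The problem is invariant under $p_j\mapsto p_{j'}$, and hence $p^\epsilon\in P_\epsilon$.

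On $P_\epsilon$, the gradient~\eqref{eq:grad} is also invariant under $j\mapsto j'$. So $p\in P_\epsilon$ is critical if and only if $W_{jj}=\kappa^3(L(p)^{-3})_{jj}$ for all $j$ and some $\kappa$, which must be positive. Such a point minimizes the convex function~\eqref{eq:lagr}. It therefore solves~\eqref{eq:f} and equals $p^\epsilon$. The Hessian on $P_\epsilon$ is the restriction of the Hessian of~\eqref{eq:lagr}.
\end{proof}

\subsection{The phase problem}
Let $\gamma:=\Sigma c$. The diagonal of the second Riccati equation gives $|\gamma_j|^2=W_{jj}$. So $z:=\bar\beta\circ\gamma$ is a self-conjugate point of the torus
$$
\cU:=\{z\in\C^n:|z_j|^2=W_{jj}\text{ for all }j\}.
$$
By~\eqref{eq:cost} and Lemma~\ref{lem:coord},
\begin{equation}\label{eq:split}
\Phi=\tr\Sigma+\sum_jW_{jj}p_j+V(z),\quad V(z):=z^\dagger Hz.
\end{equation}
We now find all critical points of $V$ on $\cU$. For $z\in\C^n$, put
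$$
G_z(s):=\sum_j\frac{z_j}{s-i\omega_j},\qquad E_z:=\chi G_z .
$$
The map $z\mapsto E_z$ is a linear bijection onto the polynomials of degree less than $n$. The coefficient of $s^{n-1}$ is $\one^\dagger z$, and $E_z$ is real if and only if $z$ is self-conjugate. Note that $E_{z^*}=E_*$.

\begin{proposition}\label{prop:phase}
The following hold.
\begin{enumerate}
\item A vector $z\in\C^n$ is a critical point of $V$ on $\cU$ if and only if $|E_z(i\omega)|^2=\Pi(i\omega)$ for all $\omega\in\R$.
\item For such a $z$, there is a unique $d\in\R^n$ with $L(d)z=0$. If $\zeta_1,\dots,\zeta_{n-1}$ are the zeros of $E_z$, then
\begin{equation}\label{eq:value}
V(z)=-\sum_jW_{jj}d_j=\sum_k\re\rho(\zeta_k).
\end{equation}
\item The vector $z^*$ is critical. For the corresponding $d^*$, we have $\sum_jW_{jj}d^*_j=\Gamma$, and $L_*:=L(d^*)$ is positive semi-definite with kernel $\C z^*$.
\end{enumerate}
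\end{proposition}

\begin{proof}
1) By partial fractions,
$$
|G_z(i\omega)|^2=\sum_j\frac{|z_j|^2}{(\omega-\omega_j)^2}+\sum_j\frac{2\im(\bar z_j(Hz)_j)}{\omega-\omega_j}.
$$
The stated condition says that this equals $\rho'(i\omega)=\sum_jW_{jj}(\omega-\omega_j)^{-2}$. That is, $z\in\cU$ and the numerators of the second sum vanish. These numerators are the derivatives of $V$ with respect to the arguments of the $z_j$.

2) By part 1, $d_j:=-(Hz)_j/z_j$ is real. This gives $L(d)z=0$ and the first equality in~\eqref{eq:value}. At $s=i\omega_j$, the function
$$
(s-i\omega_j)G_z(s)=E_z(s)\Big/\prod_{k\ne j}(s-i\omega_k)
$$
has value $z_j$ and derivative $\sum_{k\ne j}z_k/(i\omega_{jk})=d_jz_j$. Taking the real part of its logarithmic derivative gives
$$
d_j=\sum_k\re\frac1{i\omega_j-\zeta_k}.
$$
Multiply by $-W_{jj}$ and sum over $j$ to obtain~\eqref{eq:value}.

3) We have $|E_*(i\omega)|^2=\Pi(i\omega)$ by construction. So $z^*$ is critical, and~\eqref{eq:value} gives $V(z^*)=-\Gamma$ because $\rho$ is odd.

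For any critical $z$, the polynomial $E_z$ has degree $n-1$. So $\one^\dagger z\ne0$, and $\C^n=N\oplus\C z$ with $N:=\{x:\one^\dagger x=0\}$. Define $F:N\to N$ by
$$
Fx:=Ax-\frac{\one^\dagger Ax}{\one^\dagger z}\,z .
$$
For $x\in N$ we have $E_{Ax}(s)=sE_x(s)$. Thus $F$ is multiplication by $s$ modulo $E_z$, and its characteristic polynomial is a constant multiple of $E_z$.

Take $z=z^*$, so that $F$ is Hurwitz. Along $x(t)=e^{Ft}x$, the relations $L_*z^*=0$ and~\eqref{eq:comm} give
$$
\frac{d}{dt}\,x^\dagger L_*x=x^\dagger(L_*A-AL_*)x=-|x|^2 .
$$
Therefore
\begin{equation}\label{eq:energy}
x^\dagger L_*x=\int_0^\infty|e^{Ft}x|^2dt\qquad(x\in N).
\end{equation}
So $L_*$ is positive definite on $N$, which proves the claim.
\end{proof}

\subsection{The optimal pairs}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
On $\cU$ we have $V(z)=z^\dagger L_*z-\Gamma$. Hence~\eqref{eq:split} becomes
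$$
\Phi(b,c)=\tr\Sigma(c)+\sum_jW_{jj}p_j-\Gamma+z^\dagger L_*z .
$$
Fix $c$. By Lemma~\ref{lem:coord}, as $b$ varies, $p$ ranges over $P_\epsilon$ and, independently, $z=\bar\beta\circ\gamma$ ranges over the self-conjugate points of $\cU$. The sum over $j$ is at least $f(\epsilon)$, with equality exactly at $p^\epsilon$. The last term is nonnegative and vanishes exactly at $z=\pm z^*$, that is, at $\beta_j=\pm\gamma_j/z_j^*$ with a common sign. This proves~\eqref{eq:sep} and~\eqref{eq:bopt}.

If $L(p)>0$, then
\begin{equation}\label{eq:gap}
\sum_jW_{jj}p_j-\Gamma=(z^*)^\dagger L(p)z^*>0 .
\end{equation}
For each $t>0$, the point $d^*+t\one$ is feasible in~\eqref{eq:f} when $\epsilon$ is large, and has value $\Gamma+t\tr W$. So $f(\epsilon)\to\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:joint}]
For $W=I$, entrywise conjugation exchanges the two Riccati equations, so $\Sigma(c)=\overline{K(\bar c)}$. By Lemma~\ref{lem:coord}, the admissible sensors with $|c|^2=\delta$ are parametrized by
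\begin{equation}\label{eq:sensor}
c=\gamma\circ\overline{L(q)^{-1}\one},\qquad (q,\gamma)\in P_\delta\times\T,
\end{equation}
with $\Sigma c=\gamma$ and $\tr\Sigma=\sum_jq_j$. The least value of this trace is $f(\delta)$, attained exactly at $q=p^\delta$. Now apply Theorem~\ref{thm:sep}.
\end{proof}

For a collocated pair, meaning that $c$ is parallel to $b$, the zeros of the plant $c^\top(sI-A)^{-1}b$ interlace its poles on the imaginary axis. The optimal pairs behave differently.

\begin{corollary}\label{cor:zeros}
Let $W=I$ and let $(b,c)$ be optimal. If $\epsilon$ and $\delta$ are both small enough, then all $n-1$ zeros of the plant lie in the open right half-plane. If both are large enough, then all lie in the open left half-plane.
\end{corollary}

\begin{proof}
By~\eqref{eq:pairs}, the plant is $\pm G_r$ with $r=\overline{z^*}\circ\ell^\epsilon\circ\ell^\delta$.

Let $\epsilon\to0$ and $\tau:=\sqrt{n/\epsilon}$. The point $(\tau+\|H\|)\one$ is feasible in~\eqref{eq:f}. So the eigenvalues $x_j$ of $L(p^\epsilon)/\tau$ satisfy
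$$
\sum_j\big(x_j+\tfrac12x_j^{-2}-\tfrac32\big)\le n\|H\|/\tau\to0.
$$
Each summand is strictly convex with minimum $0$ at $x_j=1$. Hence $L(p^\epsilon)/\tau\to I$ and $\tau\ell^\epsilon\to\one$.

Let $\epsilon\to\infty$. Then $p^\epsilon$ is bounded. By~\eqref{eq:gap}, every limit point $p$ satisfies $L(p)\ge0$ and $L(p)z^*=0$, so $p=d^*$. Since $\ker L_*=\C z^*$ and $\one^\dagger z^*=\sqrt n$, we get $\lambda_{\min}(L(p^\epsilon))\,\ell^\epsilon\to z^*/\sqrt n$.

After rescaling, the plant thus tends to $\pm G_{\overline{z^*}}(s)=\mp G_{z^*}(-s)$ for small gains and to $\pm G_{z^*}(s)$ for large gains. Both limits have numerators of degree $n-1$, with zeros $\sigma_k$ and $-\sigma_k$ respectively.
\end{proof}

\section{Analysis of the gradient descent algorithm for conservative systems}
From here on, $W=I$. The algorithm of~\cite{chen2018} is the flow $(\dot B,\dot C)=-\nabla\Phi(B,C)$, where $B=bb^\top/\epsilon$ and $C=cc^\top/\delta$. We consider it on admissible pairs. Its equilibria are the critical points of $\Phi$, and the choice of metric will play no role. The cost is invariant under $(b,c)\mapsto(D_\beta b,D_\beta c)$ for $\beta\in\T$, so equilibria come in orbits.

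\subsection{The set of equilibria}
Call a real monic polynomial $E$ a {\em spectral factor} if $nE(s)E(-s)=\Pi(s)$.

\begin{proposition}\label{prop:eq}
Let $W=I$ and $\epsilon,\delta>0$. The orbits of equilibria are in bijection with the spectral factors. The orbit of $E$ is given by~\eqref{eq:pairs} with $z^*$ replaced by the vector $z$ for which $E_z=\sqrt n\,E$. Its cost is $f(\epsilon)+f(\delta)+\sum_k\rho(\zeta_k)$, where the $\zeta_k$ are the zeros of $E$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:coord} and~\eqref{eq:sensor}, the admissible pairs are parametrized by $(p,q,\beta,z)\in P_\epsilon\times P_\delta\times\T\times\T$, and
\begin{equation}\label{eq:product}
\Phi=\sum_jp_j+\sum_jq_j+V(z).
\end{equation}
An orbit of pairs $(B,C)$ corresponds to a triple $(p,q,\pm z)$. By Lemma~\ref{lem:convex}, it is critical if and only if $p=p^\epsilon$, $q=p^\delta$ and $z$ is critical for $V$ on $\T$.

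Call $\theta\in\R^n$ {\em odd} if $\theta_{j'}=-\theta_j$, and {\em even} if $\theta_{j'}=\theta_j$. Near $z$, the points of $\T$ are the $z\circ e^{i\theta}$ with $\theta$ odd. Since $z$ and $Hz$ are self-conjugate, the gradient $(2\im(\bar z_j(Hz)_j))_j$ of $V$ on $\cU$ is odd. So $z$ is critical on $\T$ if and only if it is critical on $\cU$. Now apply Prop.~\ref{prop:phase}.
\end{proof}

\begin{remark}
The LQG controller has the realization $(A-b\beta^\dagger-\gamma c^\dagger,\gamma,-\beta^\dagger)$. Its invariant zeros are those of $(A,\gamma,\beta^\dagger)$, whose transfer function is $G_z$. So the equilibria are labelled by the zeros of their controllers. The global optimum is the only orbit of equilibria whose controller is minimum phase, and these zeros do not depend on the gains.
\end{remark}

\subsection{The stable equilibria}
The {\em index} of an orbit is the number of negative eigenvalues of the Hessian of $\Phi$ at any of its points.

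\begin{theorem}\label{thm:index}
Let $A$ be skew-symmetric with simple eigenvalues, $W=I$ and $\epsilon,\delta>0$. Suppose that the zeros of $\Pi$ are simple. Then the Hessian of $\Phi$ is nondegenerate transversally to every orbit of equilibria. The index of the orbit of $E$ is the sum of
\begin{itemize}
\item the number of conjugate pairs of non-real zeros of $E$ in the right half-plane, and
\item the number of zeros $\zeta>0$ of $E$ with $\rho''(\zeta)<0$.
\end{itemize}
Consequently, there are exactly $2^\mu$ stable orbits, where $\mu$ is the number of local minima on $(0,\infty)$ of
$$
\rho(t)=\sum_j\frac{t}{t^2+\omega_j^2}.
$$
\end{theorem}

\begin{remark}
The hypothesis on $\Pi$ fails only on a proper algebraic set of frequencies. Indeed, the discriminant of $\Pi$ is a polynomial in the frequencies, so one example for each $n$ suffices. For the frequencies $\{\pm1\}$ and $\{0,\pm1\}$, $\Pi$ is proportional to $s^2-1$ and $3s^4+1$. Now adjoin $\pm\Omega$ to an example of size $n$ and let $\Omega\to\infty$. Then $2n-2$ zeros converge to the old ones. The other four, divided by $\Omega$, converge to the roots of $(n+2)s^4+2(n-1)s^2+n$, which are simple and nonzero.
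\end{remark}

\begin{remark}
Under the hypotheses of the theorem, spurious local minima exist at all gains or at none, according as $\mu\ge1$ or $\mu=0$. Both cases occur. The two examples above have $\mu=0$. For the frequencies $\pm1,\pm101,\pm102,\dots,\pm112$, one has $\rho(35)<0.131<\rho(70)$ and $\rho(1)>1$. So $\mu\ge1$ for all nearby frequencies.
\end{remark}

For a critical point $z\in\T$, with $d$ as in Prop.~\ref{prop:phase}, put
$$
M:=D_z^\dagger L(d)D_z,\qquad S:=M+\bar M .
$$
Then $M\one=S\one=0$. From~\eqref{eq:comm} and its conjugate,
\begin{equation}\label{eq:MS}
\left\{
\begin{array}{l}
MA-AM=\bar zz^\top-I,\\
SA-AS=\bar zz^\top-zz^\dagger .
\end{array}
\right.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
By~\eqref{eq:product} and Lemma~\ref{lem:convex}, only $V$ needs to be examined. Since $L(d)z=0$, for real $\theta$ we have
$$
V(z\circ e^{i\theta})=V(z)+\tfrac12\theta^\top S\theta+O(|\theta|^3).
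$$
So the Hessian of $V$ on $\T$ is the restriction of $S$ to odd vectors. The matrix $S$ has real entries and $S_{j'k'}=S_{jk}$. Hence the odd and even subspaces are $S$-orthogonal. Let $s_o$ and $s_e$ be the signatures of $S$ on them, that is, the number of positive minus the number of negative eigenvalues. We compute their sum and their difference.

Let $\zeta_1,\dots,\zeta_{n-1}$ be the zeros of $E$, and put $\xi^k_j:=1/(\zeta_k-i\omega_j)$. Then
\begin{equation}\label{eq:xi}
z^\top\xi^k=G_z(\zeta_k)=0,\qquad A\xi^k=\zeta_k\xi^k-\one .
\end{equation}
So the $z\circ\xi^k$ are eigenvectors of $F$ with distinct eigenvalues, and $\one,\xi^1,\dots,\xi^{n-1}$ is a basis of $\C^n$.

{\em 1. The sum.} Let $a_k:=z^\dagger\xi^k=-G_z(-\zeta_k)$. It is nonzero, since otherwise $\zeta_k$ would be a double zero of $\Pi$. By~\eqref{eq:MS} and~\eqref{eq:xi},
$$
(\bar\zeta_l+\zeta_k)\,(\xi^l)^\dagger S\xi^k=-\bar a_la_k .
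$$
If $\xi=\sum_k\alpha_k\xi^k\neq0$ involves only zeros in the left half-plane, it follows that
$$
\xi^\dagger S\xi=\int_0^\infty\Big|\sum_k\alpha_ka_ke^{\zeta_kt}\Big|^2dt>0 .
$$
In the same way, $S$ is negative definite on the span of the remaining $\xi^k$. The two dimensions add up to $n-1$, and $S\one=0$. Therefore $\ker S=\C\one$ and
$$
s_o+s_e=-\sum_k\sgn\re\zeta_k .
$$
As $\one$ is even, $S$ is nondegenerate on odd vectors.

{\em 2. The difference.} The first line of~\eqref{eq:MS}, applied to $\xi^k$, gives $(M\xi^k)_j=-(\xi^k_j)^2$. Since $S=M+M^\top$,
$$
(\xi^l)^\top S\xi^k=-\sum_j\xi_j^l\xi_j^k(\xi_j^l+\xi_j^k).
$$
For $k\ne l$, this is $-(\rho'(\zeta_k)-\rho'(\zeta_l))/(\zeta_k-\zeta_l)=0$. For $k=l$, it is $-\rho''(\zeta_k)$.

Consider the quadratic form $\xi^\top S\xi$ on the real space of self-conjugate vectors. Such a vector is $e+i\theta$ with $e$ even and $\theta$ odd, so the signature is $s_e-s_o$. It can also be written as $\alpha_0\one+\sum_k\alpha_k\xi^k$, where $\alpha_0$ is real and conjugate zeros carry conjugate coefficients. The form then equals $-\sum_k\rho''(\zeta_k)\alpha_k^2$, in which each non-real pair contributes signature zero. Hence
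$$
s_o-s_e=\sum_{\zeta_k\in\R}\sgn\rho''(\zeta_k).
$$

{\em 3. The count.} Add the two formulas and recall that $\rho''$ is odd. A non-real pair $\zeta,\bar\zeta$ contributes $-\sgn\re\zeta$ to $s_o$. A real zero $\zeta$ contributes $-\sgn\zeta$ if $\rho''(|\zeta|)<0$, and nothing if $\rho''(|\zeta|)>0$. The factor with all zeros on the left gives the global minimum, so its index is zero. Every other factor arises from it by reflecting real zeros and conjugate pairs. Each reflection of a contributing zero or pair lowers $s_o$ by two, and so raises the index by one. This proves the formula.

A transversally nondegenerate orbit is stable if and only if its index is zero. This forces the choice of every zero of $E$, except for one free sign at each of the $\mu$ points $t>0$ with $\rho'(t)=0<\rho''(t)$.
\end{proof}

\section{On the case of multiple actuators and sensors}
We keep $W=I$ and now let $b$ and $c$ be admissible real matrices with $n$ rows and any numbers of columns, subject to
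$$
\tr(bb^\top)=\epsilon,\qquad\tr(cc^\top)=\delta .
$$
The root-mean-square modal gains are $\sqrt{\epsilon/n}$ and $\sqrt{\delta/n}$. Denote their reciprocals by $\tau_\epsilon$ and $\tau_\delta$, and let $\Delta:=\min_{j\ne k}|\omega_{jk}|$. The {\em isotropic design} is $bb^\top=\epsilon I/n$, $cc^\top=\delta I/n$. It has $K=\tau_\epsilon I$, $\Sigma=\tau_\delta I$ and cost $n(\tau_\epsilon+\tau_\delta)$.

\begin{theorem}\label{thm:multi}
Let $A$ be skew-symmetric with simple eigenvalues, and let $W=I$.
\begin{enumerate}
\item If $\sqrt{\epsilon/n}$ and $\sqrt{\delta/n}$ are both at most $\Delta/63$, then the minimum of $\Phi$ is $f(\epsilon)+f(\delta)-\Gamma$. At every minimizer, $bb^\top$ and $cc^\top$ have rank one and come from a pair in~\eqref{eq:pairs}.
\item If both are at least $3\|A\|$, then the isotropic design is the unique minimizer.
\end{enumerate}
\end{theorem}

\begin{remark}
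We will see that $\tr K^{-2}=\epsilon$. By Jensen's inequality, $\tr K\ge n\tau_\epsilon$, with equality only for $K=\tau_\epsilon I$. So the actuator problem alone selects the isotropic design at every gain, and so does the sensor problem alone. The drop to rank one in part~1 is caused by the joint design.
\end{remark}

\begin{remark}
The threshold in part~1 has the right order for every $n$. For equally spaced frequencies, $L_*\ge0$ gives $d_j^*d^*_{j+1}\ge\Delta^{-2}$. Hence $\Gamma\ge2\lfloor n/2\rfloor/\Delta\ge2n/(3\Delta)$. Every pair of vectors costs more than $\Gamma$. So the isotropic design beats all of them once both modal gains reach $3\Delta$.
\end{remark}

\subsection{Reduction to correlation matrices}
The Riccati equations give
\begin{equation}\label{eq:XY}
\left\{
\begin{array}{l}
X:=Kbb^\dagger K=I+KA-AK,\\
Y:=\Sigma cc^\dagger\Sigma=I+A\Sigma-\Sigma A .
\end{array}
\right.
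\end{equation}
Both are {\em correlation matrices}: they are positive semi-definite with unit diagonal. So is $Z:=\bar X\circ Y$, by the Schur product theorem. Let $p$ and $q$ be the diagonals of $K$ and $\Sigma$. As in Lemma~\ref{lem:coord},
$$
K=L(p)\circ X,\qquad\bar\Sigma=L(q)\circ\bar Y,
$$
and $\tr K^{-2}=\epsilon$, $\tr\Sigma^{-2}=\delta$. Since $\tr(KY)=\tr(L(p)Z)$, the cost~\eqref{eq:cost} is
\begin{equation}\label{eq:multi}
\Phi=\tr K+\tr\Sigma-\Gamma+\tr(L_*Z).
\end{equation}
Additional channels can lower the first two terms, but they raise the last one. We measure both effects by
$$
\cD(X):=\sum_{j\ne k}\frac{1-|X_{jk}|^2}{\omega_{jk}^2},
$$
where the sum is over ordered pairs. It is nonnegative, and it vanishes if and only if $X$ has rank one. Put $\eta:=\pi/\Delta$.

\subsection{The loss from additional channels}

\begin{lemma}\label{lem:norm}
We have $\|H\|\le\eta$ and $0\le L_*\le2\eta I$.
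\end{lemma}

The first bound is the Montgomery--Vaughan inequality~\cite{mv}. The identity in the proof is a case of their eigenvector identity, in the weighted form of~\cite[Lemma~5]{pl}.

\begin{proof}
Write $z=z^*$. For real $t$, Prop.~\ref{prop:phase} gives
$$
\Big|1+t\sum_{k\ne j}\frac{\bar z_jz_k}{\omega_{jk}+t}\Big|^2=1+\sum_{k\ne j}\frac{t^2}{(\omega_{jk}+t)^2},
$$
and $\sum_{k\neq j}\bar z_jz_k/\omega_{jk}=id_j^*$. Comparing coefficients of $t^2$,
$$
(d^*_j)^2=\sum_{k\ne j}\frac{1+2\re(\bar z_jz_k)}{\omega_{jk}^2}\le\frac6{\Delta^2}\sum_{m\ge1}\frac1{m^2}=\eta^2 .
$$
Thus $H\ge-D_{d^*}\ge-\eta I$. Since $\bar H=-H$, also $H\le\eta I$.
\end{proof}

\begin{proposition}\label{prop:loss}
Every correlation matrix $Z$ satisfies $\cD(Z)\le4\eta\tr(L_*Z)$.
\end{proposition}

The proof is suggested by reading~\eqref{eq:energy} as a Dirichlet integral with a finitely atomic weight, as in~\cite{sarason}. It uses no result from that theory.

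\begin{proof}
Let $z=z^*$, and let $M$, $S$, $F$ belong to this point. By Lemma~\ref{lem:norm}, $0\le M\le S\le4\eta I$. We claim that
\begin{equation}\label{eq:poincare}
\sum_{j\ne k}\frac{|\xi_j-\xi_k|^2}{\omega_{jk}^2}\le4\eta\,\xi^\dagger M\xi\qquad(\xi\in\C^n).
\end{equation}
Adding a multiple of $\one$ to $\xi$ changes neither side, so assume that $z^\top\xi=0$. Define a trajectory by $z\circ\xi(t):=e^{Ft}(z\circ\xi)$. It decays exponentially, and for a scalar function $v$,
\begin{equation}\label{eq:traj}
\dot\xi(t)=A\xi(t)+v(t)\one,\qquad z^\top\xi(t)=0 .
\end{equation}
By~\eqref{eq:energy}, $\xi^\dagger M\xi=\sum_j\|\xi_j(\cdot)\|^2$, with norms in $L^2(0,\infty)$. By the Cayley--Hamilton theorem, each $\xi_j(\cdot)$ lies in the $(n-1)$-dimensional space $\mathcal E$ of solutions of $E_*(d/dt)\psi=0$. Write $\hat\psi(\omega):=\int_0^\infty e^{-i\omega t}\psi(t)\,dt$. From~\eqref{eq:traj},
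$$
\frac d{dt}\big[e^{-i\omega_kt}(\xi_j(t)-\xi_k(t))\big]=i\omega_{jk}e^{-i\omega_kt}\xi_j(t),
$$
so $|\xi_j-\xi_k|=|\omega_{jk}|\,|\hat\xi_j(\omega_k)|$. Thus~\eqref{eq:poincare} will follow from
\begin{equation}\label{eq:sampling}
\sum_k|\hat\psi(\omega_k)|^2\le4\eta\|\psi\|^2\qquad(\psi\in\mathcal E).
\end{equation}

To prove~\eqref{eq:sampling}, let $\varphi(t)$ be another trajectory of the same kind, and put $\psi(t):=z^\dagger\varphi(t)$, which lies in $\mathcal E$. By~\eqref{eq:MS},~\eqref{eq:traj} and $S\one=0$,
$$
\frac d{dt}S\varphi=AS\varphi-z\psi,\qquad\frac d{dt}\varphi^\dagger S\varphi=-|\psi|^2 .
$$
Integrating, with $\varphi_0:=\varphi(0)$, we obtain
$$
(S\varphi_0)_k=z_k\hat\psi(\omega_k),\qquad\varphi_0^\dagger S\varphi_0=\|\psi\|^2 .
$$
Since $S^2\le4\eta S$, this $\psi$ satisfies~\eqref{eq:sampling}. Moreover, $\|\psi\|^2\ge\varphi_0^\dagger M\varphi_0>0$ when $\varphi_0\ne0$. So $\varphi_0\mapsto\psi$ is an injective map between spaces of dimension $n-1$, and every $\psi\in\mathcal E$ arises in this way. This proves~\eqref{eq:sampling} and~\eqref{eq:poincare}.

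Finally, write $Z=\sum_r(z\circ\xi^{(r)})(z\circ\xi^{(r)})^\dagger$. Then
$$
\sum_r|\xi^{(r)}_j-\xi^{(r)}_k|^2\ge2-2|Z_{jk}|\ge1-|Z_{jk}|^2 .
$$
Summing~\eqref{eq:poincare} over $r$ completes the proof.
\end{proof}

\subsection{The benefit from additional channels}
For $\kappa>0$, let $g_\kappa(x):=x+\kappa^3/(2x^2)$.

\begin{proposition}\label{prop:gain}
Let $\tau_\epsilon\ge20\eta$. If $X$ is a correlation matrix, $K=L(p)\circ X>0$ and $\tr K^{-2}=\epsilon$, then
$$
\tr K\ge f(\epsilon)-0.122\,\cD(X)/\eta .
$$
\end{proposition}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:convex}. Then
\begin{equation}\label{eq:dual}
f(\epsilon)+\tfrac12\kappa^3\epsilon\le\tr g_\kappa(L(r))\quad\text{whenever }L(r)>0 .
\end{equation}
We first bound $\kappa$. For $r=(\kappa+\eta)\one$ we have $L(r)\ge\kappa I$, so the right side is at most $n(3\kappa/2+\eta)$. Also $f(\epsilon)\ge n\tau_\epsilon$, by Jensen's inequality. With $t:=\kappa/\tau_\epsilon$, these bounds give
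$$
1-\tfrac32t+\tfrac12t^3\le\eta/\tau_\epsilon\le0.05 .
$$
The left side decreases on $[0,1]$ and equals $0.056$ at $t=0.8$. Hence $\kappa>0.8\,\tau_\epsilon\ge16\eta$.

Next, let $r$ minimize $\tr g_\kappa(K_r)$ over the set where $K_r:=L(r)\circ X>0$. A minimizer exists, since the function tends to infinity at the boundary of this set and at infinity. Stationarity gives $(K_r^{-3})_{jj}=\kappa^{-3}$. By Jensen's inequality, $(K_r^{-3})_{jj}\ge r_j^{-3}$. So $r_j\ge\kappa$, and $L(r)\ge(\kappa-\eta)I$.

The function $\phi(x):=ax^2-g_\kappa(x)$ is convex on $[\kappa-\eta,\infty)$ for
$$
a:=\frac{3\kappa^3}{2(\kappa-\eta)^4}\le\frac{3\cdot16^3}{2\cdot15^4\,\eta}<\frac{0.122}\eta .
$$
For a Hermitian matrix $R$ and a correlation matrix $X$, the eigenvalues of $R\circ X$ are majorized by those of $R$~\cite{bs}. Hence $\tr\phi(K_r)\le\tr\phi(L(r))$. Since $\tr L(r)^2-\tr K_r^2=\cD(X)$,
\begin{align*}
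\tr g_\kappa(L(r))&\le\tr g_\kappa(K_r)+a\cD(X)\\
&\le\tr g_\kappa(K)+a\cD(X)\\
&=\tr K+\tfrac12\kappa^3\epsilon+a\cD(X).
\end{align*}
Combining this with~\eqref{eq:dual} gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}[Proof of part 1]
Since $63>20\pi$, Prop.~\ref{prop:gain} applies to $K$ and to $\bar\Sigma$. Also $|Z_{jk}|\le\min(|X_{jk}|,|Y_{jk}|)$, so $2\cD(Z)\ge\cD(X)+\cD(Y)$. By~\eqref{eq:multi} and Props.~\ref{prop:loss} and~\ref{prop:gain},
\begin{multline*}
\Phi\ge f(\epsilon)+f(\delta)-\Gamma\\
+\big(\tfrac18-0.122\big)\big(\cD(X)+\cD(Y)\big)/\eta .
\end{multline*}
The last term is positive unless $X$ and $Y$, and hence $b$ and $c$, have rank one. That case is Corollary~\ref{cor:joint}.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\tau=\tau_\epsilon$, so that $\tau\|A\|\le1/3$. By functional calculus, write $K=\tau I+K_1+K_2$, where
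$$
K_1:=\min(K,2\tau)-\tau I,\qquad K_2:=\max(K-2\tau I,0).
$$
Then $\|K_1\|\le\tau$ and $K_2\ge0$. The function
$$
h(x):=g_\tau(x)-\tfrac32\tau=(x-\tau)^2\,\frac{2x+\tau}{2x^2}
$$
is at least $5(x-\tau)^2/(8\tau)$ on $(0,2\tau]$, and has slope at least $7/8$ on $[2\tau,\infty)$. Since $\tr h(K)=\tr K-n\tau$,
\begin{equation}\label{eq:coercive}
\tr K\ge n\tau_\epsilon+\tfrac{15}8\|A\|\tr K_1^2+\tfrac78\tr K_2 .
\end{equation}
Decompose $\Sigma$ in the same way. It satisfies the analogous bound with $\tau_\delta$.

By~\eqref{eq:cost} and~\eqref{eq:XY}, $\Phi=\tr K+\tr\Sigma+\Psi(K,\Sigma)$, where
$$
\Psi(P,Q):=\tr(P(AQ-QA))=\tr((PA-AP)Q).
$$
This bilinear form vanishes when either argument is $I$. So
\begin{multline*}
2\Psi(K,\Sigma)=2\Psi(K_1,\Sigma_1)+\Psi(K_1,\Sigma_2)+\Psi(K_2,\Sigma_1)\\
+\Psi(K,\Sigma_2)+\Psi(K_2,\Sigma).
\end{multline*}
The terms satisfy
\begin{align*}
|\Psi(K_1,\Sigma_1)|&\le\|A\|(\tr K_1^2+\tr\Sigma_1^2),\\
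|\Psi(K_1,\Sigma_2)|&\le2\|A\|\,\|K_1\|\tr\Sigma_2\le\tfrac23\tr\Sigma_2,\\
\Psi(K,\Sigma_2)&=\tr((X-I)\Sigma_2)\ge-\tr\Sigma_2 .
\end{align*}
Likewise, $|\Psi(K_2,\Sigma_1)|\le\frac23\tr K_2$ and $\Psi(K_2,\Sigma)\ge-\tr K_2$. Together with~\eqref{eq:coercive}, these give
\begin{multline*}
\Phi\ge n(\tau_\epsilon+\tau_\delta)+\tfrac78\|A\|(\tr K_1^2+\tr\Sigma_1^2)\\
+\tfrac1{24}(\tr K_2+\tr\Sigma_2).
\end{multline*}
So $\Phi\ge n(\tau_\epsilon+\tau_\delta)$, and equality forces $K=\tau_\epsilon I$ and $\Sigma=\tau_\delta I$. By~\eqref{eq:XY}, this is the isotropic design.
\end{proof}

\section{Conclusions}
For a conservative system with simple frequencies, one actuator and one sensor, the LQG cost is the sum of a regulator term, a filtering term and a function of the relative modal phases. The last term can be minimized independently of the other two, by spectral factorization. For isotropic noise, this solves the joint design problem at all gains and describes all equilibria of its gradient flow. With a free number of channels, the optimal design has rank one at low gains and is isotropic at high gains.

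Three questions are not settled here. Theorem~\ref{thm:multi} does not determine the optimal rank between its two ranges. For anisotropic noise, Theorem~\ref{thm:sep} reduces the joint problem to sensor design for the Kalman filter, but does not solve the latter. Finally, we do not treat damping, under which the moduli $|\beta_j|$ and $|\gamma_j|$ depend on the design and the three terms interact.

\end{document}
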